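\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\numberwithin{equation}{section}

\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Mean-Field Optimal Control for the Kuramoto Model: Sharp Rate for the Optimal Values and a Supercritical Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\footnotetext[1]{MSC: 35Q93, 35Q84, 49J45, 60H10.}
\footnotetext[2]{Keywords: mean-field control, Kuramoto model, Liouville equation, correlation estimates, supercritical drift.}

\begin{abstract}
We study a density tracking problem for $N$ noisy Kuramoto oscillators whose velocity and coupling strength are controlled. Assume that the initial density and the target are square integrable, and that the admissible set is weakly closed and bounded in $L^r_tL^p_\theta$ with $p\ge2$ and $2/r+1/p\le1$. We prove that the optimal values for the Liouville equation converge to the mean-field value at the rate $1/N$, which is sharp, and we identify the first correction. Optimal controls converge strongly in $L^2$ along subsequences, and their limits are mean-field minimizers with the smallest correction. The condition $2/r+1/p\le1$ cannot be relaxed. If the phase shift satisfies $\cos\alpha\ne0$, there are smooth data, weights and a time horizon for which the mean-field limit of the control problem fails, both without constraints and on all sufficiently large balls of $L^r_tL^p_\theta$ with $2/r+1/p>1$.
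\end{abstract}

\section{Introduction}

Coupled oscillators as different as cardiac cells, lasers and the generators of a power grid tend to lock their phases. Kuramoto \cite{Ku} explained this by an all-to-all coupling through the sine of the phase differences; see \cite{Ac} for a survey. For large populations one usually replaces the oscillators by an equation for their density, a step justified by propagation of chaos \cite{Sz,JW,La}. Mean-field optimal control \cite{FS} asks whether this step is still legitimate when the system is steered optimally. The answer may depend on the admissible controls, because the optimizer can change with the number of oscillators.

We examine this dependence for the problem of Sinigaglia, Braghin and Berman \cite{SBB}. Let $S^1=\mathbb R/2\pi\mathbb Z$, $Q=(0,T)\times S^1$, $D>0$ and $\alpha\in\mathbb R$. Given a control $u=(u_1,u_2):Q\to\mathbb R^2$, the phases obey
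\begin{equation}\label{sde}
d\theta_i=\Big(u_1(t,\theta_i)+\frac{u_2(t,\theta_i)}N\sum_{j=1}^N\sin(\theta_j-\theta_i-\alpha)\Big)dt+\sqrt{2D}\,dW_i ,
\end{equation}
with independent Brownian motions $W_i$ and independent initial phases of density $q_0$. Their joint density solves the Liouville equation
\begin{equation}\label{liou}
\partial_tq^N-D\Delta q^N+\sum_{i=1}^N\partial_{\theta_i}\Big[q^N\Big(u_1(t,\theta_i)+\frac{u_2(t,\theta_i)}N\sum_{j=1}^N\sin(\theta_j-\theta_i-\alpha)\Big)\Big]=0
\end{equation}
with $q^N(0)=q_0^{\otimes N}$. We write $q^{N;k}$ for its $k$-th marginal. The mean-field equation is
\begin{equation}\label{mf}
\partial_tq-D\partial_\theta^2q+\partial_\theta\big(q(u_1+u_2w[q])\big)=0,\qquad w[q](\theta)=\int_{S^1}\sin(\theta'-\theta-\alpha)q(\theta')\,d\theta',
\end{equation}
with $q(0)=q_0$. Let $\|\cdot\|$ denote the $L^2$ norm in space and $\|\cdot\|_Q$ the $L^2$ norm in space and time. For targets $z,z_T$ and positive weights, the cost is
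\begin{equation}\label{cost}
\J(q,u)=\frac{\alpha_r}2\|q-z\|_Q^2+\frac{\alpha_t}2\|q(T)-z_T\|^2+\frac{\beta_1}2\|u_1\|_Q^2+\frac{\beta_2}2\|u_2\|_Q^2 .
\end{equation}
When the control determines the state, we put $\J(u)=\J(q[u],u)$ and $\J_N(u)=\J(q^{N;1}[u],u)$.

Chen, Wang and Zhidkova \cite[Theorem 1.1]{CWZ} take $q_0\in H^1$, a bounded target, and $u_1,u_2$ in a ball $\mathcal U$ of $L^\infty(0,T;W^{1,s}(S^1))$, $s>2$. They show that $\J_N$ has minimizers and that their weak accumulation points minimize $\J$. Their relative entropy estimate gives an error $O(N^{-1/2})$ in the cost. Jung and Kim \cite{JK} extend this to spheres, with the same type of constraint and the same rate.

Our first result requires neither derivatives nor boundedness of the controls, and it determines the error to leading order.

\begin{theorem}\label{main}
Let $q_0\in L^2(S^1)$ be a probability density, $z\in L^2(Q)$ and $z_T\in L^2(S^1)$. Let $\A$ be a nonempty weakly closed subset of $L^2(Q)^2$ which is bounded in $L^r(0,T;L^p(S^1))^2$, where
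\begin{equation}\label{lps}
p,r\in[2,\infty],\qquad \frac2r+\frac1p\le1 .
\end{equation}
\begin{enumerate}[(i)]
\item The functionals $\J_N$ and $\J$ attain their minima on $\A$. Let $\M$ be the set of minimizers of $\J$.
\item There is a bounded functional $\J^{(1)}$ on $\A$, given by \eqref{J1} below, such that
\begin{equation}\label{expansion}
\sup_{\A}\Big|\J_N-\J-\frac1N\J^{(1)}\Big|\le\frac C{N^2}
\end{equation}
and
\[
\min_\A\J_N=\min_\A\J+\frac1N\min_\M\J^{(1)}+o\Big(\frac1N\Big).
\]
\item Any sequence of minimizers $u^N$ of $\J_N$ is relatively compact in $L^2(Q)^2$ and satisfies $\J(u^N)=\min_\A\J+o(1/N)$. Each accumulation point belongs to $\M$ and minimizes $\J^{(1)}$ on $\M$.
\end{enumerate}
\end{theorem}

The theorem covers $\A=\mathcal U^2$. Proposition \ref{sharp} shows that the coefficient of $1/N$ can be nonzero, already for that set. Condition \eqref{lps} is the Ladyzhenskaya--Prodi--Serrin condition, and its critical case is allowed with no smallness assumption.

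The cost itself only bounds the controls in $L^2(Q)$, which is supercritical. One might expect the constraint to be a technical device that a better proof would remove. Our second result shows that it is needed. For $u\in L^2(Q)^2$, a \emph{weak solution} of \eqref{mf} is a weakly continuous curve of probability measures which starts at $q_0$, has a density in $L^2(Q)$, and solves \eqref{mf} in distributions. We do not assume that it is unique. Its cost is infinite if $q(T)\notin L^2$.

\begin{theorem}\label{counter}
Let $D>0$, $\cos\alpha\ne0$ and $q_0=1/(2\pi)$. There are constants $c_0,C_0,\kappa_0>0$ and a smooth positive curve of probability densities $z(t)$, $t\ge0$, with the following properties. For $0<\kappa\le\kappa_0$ take
\[
T=\kappa^{-2},\quad z_T=z(T),\quad\alpha_r=\alpha_t=1,\quad\beta_1=\kappa,\quad\beta_2=\kappa^2 .
\]
\begin{enumerate}[(i)]
\item There are controls $u^N\in L^\infty(0,T;W^{1,\infty}(S^1))^2$ with $\limsup_N\J_N(u^N)\le C_0$. The sequence $(u^N)$ is bounded in $L^r(0,T;L^p(S^1))^2$ for all $p,r\in[1,\infty]$ with $2/r+1/p>1$.
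\item For every $u\in L^2(Q)^2$ and every weak solution $q$ of \eqref{mf}, we have $\J(q,u)\ge c_0/\kappa$. Some bounded control has mean-field cost at most $C_0/\kappa$.
\item Let $\bar u$ be a weak accumulation point in $L^2(Q)^2$ of any controls $\tilde u^N$ with $\limsup_N\J_N(\tilde u^N)\le C_0$. Then $\J(q,\bar u)\ge c_0/\kappa^2$ for every weak solution $q$ with control $\bar u$.
\end{enumerate}
\end{theorem}

To interpret this, fix a small $\kappa$. Let the admissible set be $L^2(Q)^2$, or its intersection with a sufficiently large ball of a supercritical space. By (i) and (ii), the particle values stay below the mean-field value by a factor of order $1/\kappa$. This holds even if each particle system may only use controls that are bounded and Lipschitz in $\theta$. By (iii), every weak limit of asymptotically optimal particle controls misses the mean-field optimum by another such factor. Thus, for $p\ge2$ and $\cos\alpha\neq0$, the mean-field limit holds for all data and all balls of $L^r_tL^p_\theta$ exactly when $2/r+1/p\le1$. We do not treat $p<2$ in Theorem \ref{main}, and we do not identify the limit of the unconstrained particle problem.

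The paper is arranged as follows. In \textbf{Section 2} we obtain minimizers from an energy estimate which remains valid at the critical exponents. In \textbf{Section 3} we expand $q^{N;1}$ to first order in $1/N$, uniformly in the control. \textbf{Section 4} contains the proof of Theorem \ref{main} and the sharpness of the rate. In \textbf{Section 5} we prove Theorem \ref{counter}. There, a control of bounded cost turns the sign of a microscopic fluctuation into a macroscopic choice between two antipodal states. Each state synchronizes through the cheap control $u_2$. Their average has $w=0$, so the mean-field equation can follow it only at a much higher price.

Several ingredients come from earlier work. The rate $1/N$ in propagation of chaos was obtained in relative entropy by Lacker \cite{La}. For bounded kernels, Hess-Childs and Rowan \cite{HR} expand the marginals to all orders in a weighted $L^2$ norm, and our corrector is their first-order term. We use the linear correlations of Duerinckx and Jabin \cite{DJ}, and their observation that exponential a priori bounds make a hierarchy estimate global in time. They also treat square-integrable kernels, for short times and under structural assumptions. Propagation of chaos for subcritical $L^r_tL^p_x$ interactions is studied in \cite{To,HRZ}. Section 3 adds an estimate that is uniform on critical balls for every horizon, which requires absorbing gradients across the levels of the hierarchy. The selection argument is that of developments by $\Gamma$-convergence \cite{AB}. Supercritical drifts with two solutions leaving a point in opposite directions appear in Galeati and Gerencs\'er \cite[Section 1.3]{GG}. The new steps in Section 5 are to let the interaction choose the branch for a positive fraction of the oscillators at once, and to derive a gap between the optimal values from this.

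\section{The Control Problems up to the Critical Exponents}

In Sections 2--4 the assumptions of Theorem \ref{main} are in force, and all controls satisfy
\begin{equation}\label{M}
\|u_1\|_{L^r(0,T;L^p)}+\|u_2\|_{L^r(0,T;L^p)}\le M .
\end{equation}
Constants may depend on $M$ and on the data. They never depend on $u$, $N$, $\beta_1$, $\beta_2$ or the number $k$ of variables. We write $\partial_i=\partial_{\theta_i}$ and
\[
\V_k=L^2(0,T;H^1((S^1)^k))\cap H^1(0,T;H^{-1}((S^1)^k)),\qquad
\tn f^2=\sup_{t\le T}\|f(t)\|^2+\|\nabla f\|_Q^2 .
\]
Recall that $\V_k\subset C([0,T];L^2)$. Put
\[
U=|u_1|+|u_2|,\qquad a(t)=1+\|U(t)\|_{L^p}^{2p/(p-1)},
\]
where the exponent is $2$ if $p=\infty$. Condition \eqref{lps} means $r\ge2p/(p-1)$, so $\int_0^Ta\,dt\le C$.

\begin{lemma}\label{energy}
For each $\delta>0$ there is $C_\delta\ge1$ such that, for $f\in H^1((S^1)^k)$,
\begin{equation}\label{form}
\|U(t,\theta_i)f\|^2\le\delta\|\partial_if\|^2+C_\delta a(t)\|f\|^2 .
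\end{equation}
If $f\in\V_k$ solves $\partial_tf-D\Delta f+\sum_i\partial_iF_i=0$ with $|F_i|\le U(t,\theta_i)|f|+|R_i|$ and $\|R_i\|_Q<\infty$, then
\begin{equation}\label{en}
\frac d{dt}\|f\|^2+D\|\nabla f\|^2\le Cka(t)\|f\|^2+C\sum_{i=1}^k\|R_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem it suffices to prove \eqref{form} for $k=1$. The case $p=\infty$ is clear. For $p<\infty$, H\"older's inequality and $\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|$ give
\[
\|Uf\|^2\le\|U\|_{L^p}^2\|f\|^{2-4/p}\|f\|_\infty^{4/p}\le C\|U\|_{L^p}^2\big(\|f\|^2+\|f\|^{2-2/p}\|f'\|^{2/p}\big).
\]
Young's inequality yields \eqref{form}. In particular $\|F_i\|_Q<\infty$, and we may test the equation with $f$:
\[
\frac d{dt}\|f\|^2+\frac{3D}2\|\nabla f\|^2\le\frac4D\sum_i\big(\|U(t,\theta_i)f\|^2+\|R_i\|^2\big).
\]
Now use \eqref{form} with $\delta=D^2/8$.
\end{proof}

\begin{proposition}\label{wp}
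Equations \eqref{liou} and \eqref{mf} have unique solutions among the curves of probability densities in $\V_N$ and $\V_1$, respectively. The density $q^N$ is symmetric, and
\begin{equation}\label{apriori}
\tn q\le C,\qquad\tn{q^{N;k}}\le C^k\quad(1\le k\le N).
\end{equation}
If $u^n$ satisfy \eqref{M} and $u^n\rightharpoonup u$ in $L^2(Q)^2$, then
\begin{equation}\label{cont}
q[u^n]\to q[u]\ \text{ in }L^2(Q),\qquad q[u^n](T)\rightharpoonup q[u](T)\ \text{ in }L^2(S^1),
\end{equation}
and the same holds for $q^{N;1}$. Consequently $\J$ and $\J_N$ attain their minima on $\A$.
\end{proposition}

\begin{proof}
Integrate \eqref{liou} in $\theta_{k+1},\dots,\theta_N$. Since $q^N\ge0$, the resulting fluxes satisfy $|F_i|\le U(t,\theta_i)q^{N;k}$. The flux in \eqref{mf} is bounded by $Uq$. Hence \eqref{en} and Gr\"onwall's inequality give \eqref{apriori}.

Uniqueness for the linear equation \eqref{liou} follows from \eqref{en}, and it implies symmetry. The difference $f$ of two solutions $q,\tilde q$ of \eqref{mf} satisfies \eqref{en} with $R_1=u_2\tilde q\,w[f]$. Here $\|R_1\|^2\le2\pi\|u_2\tilde q\|^2\|f\|^2$, and $\|u_2\tilde q\|^2$ is integrable in time by \eqref{form}. Thus $f=0$.

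Let $u^n\rightharpoonup u$, and suppose that solutions exist for each $u^n$. By \eqref{apriori} and \eqref{form} they are bounded in $\V_N$ and $\V_1$. By the Aubin--Lions lemma, a subsequence converges strongly in space-time $L^2$, and weakly in $L^2$ at each time. Then $w[q[u^n]]\,q[u^n]$ also converges strongly in $L^2(Q)$. Each flux is therefore a sum of products of a weakly and a strongly convergent factor, so the limits solve the equations with control $u$.

For bounded controls, existence follows from linear parabolic theory \cite[Chapter III]{LSU} and, for \eqref{mf}, the usual contraction argument. Applying the preceding paragraph to truncations of $u$ gives existence in general. Uniqueness then gives \eqref{cont}. Finally, $\A$ is weakly sequentially compact, and each of the four terms in $\J$ and $\J_N$ is weakly sequentially lower semicontinuous on it. So the minima are attained.
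\end{proof}

\section{Mean-Field Expansion Uniformly in the Controls}

Fix a control and let $q=q[u]$. Suppressing the time variable, set
\[
b=u_1+u_2w[q],\qquad q_i=q(\theta_i),\qquad B_{ij}=u_2(\theta_i)\big(\sin(\theta_j-\theta_i-\alpha)-w[q](\theta_i)\big).
\]
The $i$-th drift in \eqref{liou} equals $b(\theta_i)+N^{-1}\sum_jB_{ij}$, and
\begin{equation}\label{center}
|B_{ij}|\le2|u_2(\theta_i)|,\qquad\int B_{ij}q_j\,d\theta_j=0\quad(j\ne i).
\end{equation}
The function $\tilde a=a+\|u_2q\|^2$ satisfies $\int_0^T\tilde a\,dt\le C$ by \eqref{form} and \eqref{apriori}. Let $[k]=\{1,\dots,k\}$. For a function $f$ of $|I|$ variables, let $f_I$ denote its value at $(\theta_i)_{i\in I}$. Define
\[
\mathcal L_kf=\partial_tf-D\Delta f+\sum_{i=1}^k\partial_i(b(\theta_i)f),\qquad
\mathcal K_kf=\mathcal L_kf+\sum_{i=1}^k\partial_i\Big(q_i\int B_{i,k+1}f_{[k+1]\setminus i}\,d\theta_{k+1}\Big).
\]
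Each nonlocal flux has squared norm at most $C\tilde a\|f\|^2$. Hence, for $k=1,2$, \eqref{en} gives
\begin{equation}\label{lin}
\mathcal K_kf+\sum_i\partial_iR_i=0,\quad f(0)=0\qquad\Longrightarrow\qquad\tn f\le C\sum_i\|R_i\|_Q .
\end{equation}
The same bound holds for Galerkin approximations, so this linear problem has a unique solution in $\V_k$. We define the correctors $G\in\V_2$ and $g=g[u]\in\V_1$, with zero initial data, by
\begin{equation}\label{correctors}
\mathcal K_2G+\partial_1(B_{12}q_1q_2)+\partial_2(B_{21}q_1q_2)=0,\qquad
\mathcal K_1g+\partial_1\Big(B_{11}q_1+\int B_{12}G\,d\theta_2\Big)=0 .
\end{equation}
By \eqref{lin} and \eqref{form},
\begin{equation}\label{gbound}
\tn G+\tn g\le C\|u_2q\|_Q\le C .
\end{equation}

\begin{proposition}\label{chaos}
For all $N$ and all controls satisfying \eqref{M},
\[
\tn{q^{N;1}-q-N^{-1}g}\le CN^{-2}.
\]
\end{proposition}

For the proof we use the commuting projections $P_if=f-q_i\int f\,d\theta_i$ and the linear correlations of \cite{DJ},
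\[
E_0=1,\qquad E_k=P_1\cdots P_k\,q^{N;k}\quad(1\le k\le N),\qquad E_k=0\quad\text{otherwise}.
\]
They are symmetric, and $E_1=q^{N;1}-q$. We derive an energy inequality for their hierarchy. A logarithmic Gr\"onwall argument then shows that one correlation of high order is very small, which closes the hierarchy at a level independent of $N$.

\begin{proof}
By \eqref{apriori} and \eqref{gbound} we may assume that $N$ is large. Put $x_k=\|E_k\|^2$ and $d_k=\|\nabla E_k\|^2$, with $x_0=1$ and $d_0=0$. The $P_i$ are uniformly bounded on $L^2$, so \eqref{apriori} provides $\rho\in(0,1)$ such that
\begin{equation}\label{rho}
\rho^kx_k(t)\le e^{-2k}\qquad(k\ge0,\ t\le T).
\end{equation}

\emph{Step 1: the hierarchy.} Integrating \eqref{liou} gives
\[
\mathcal L_kq^{N;k}+\sum_{i=1}^k\partial_i\Big(\frac1N\sum_{j=1}^kB_{ij}q^{N;k}+\frac{N-k}N\int B_{i,k+1}q^{N;k+1}d\theta_{k+1}\Big)=0 .
\]
We apply $P_1\cdots P_k$. Each $P_j$ commutes with $\mathcal L_k$ because $\mathcal L_1q=0$, and $P_i\partial_i=\partial_i$. By \eqref{center} we may insert $P_{k+1}$ in front of $q^{N;k+1}$. Writing $\mathrm{Id}=P_l+q_l\int d\theta_l$ for $l=i,j$, we obtain $\mathcal L_kE_k+\sum_i\partial_iR_{k,i}=0$ and $E_k(0)=0$ for $1\le k\le N$, where
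\begin{equation}\label{R}
\begin{split}
R_{k,i}={}&\frac{N-k}N\int B_{i,k+1}\big(E_{k+1}+q_iE_{[k+1]\setminus i}\big)d\theta_{k+1}+\frac1NB_{ii}\big(E_k+q_iE_{[k]\setminus i}\big)\\
&+\frac1N\sum_{j\in[k]\setminus i}P_j\Big[B_{ij}\big(E_k+q_iE_{[k]\setminus i}+q_jE_{[k]\setminus j}+q_iq_jE_{[k]\setminus\{i,j\}}\big)\Big].
\end{split}
\end{equation}
Here $E_I=(E_{|I|})_I$. The computation is legitimate because tensor products of functions in $\V_l$ and $\V_m$ belong to $\V_{l+m}$.

Let $\gamma_l=\|u_2(\theta_1)E_l\|^2+\tilde ax_l$, with the first term omitted for $l\le0$. By \eqref{center}, symmetry and the Cauchy--Schwarz inequality,
\[
\|R_{k,i}\|^2\le C\Big(\gamma_{k+1}+\gamma_k+\frac{k^2}{N^2}(\gamma_{k-1}+\gamma_{k-2})\Big).
\]
Symmetry also gives $\|\partial_1E_l\|^2=d_l/l$ for $l\ge1$. Thus \eqref{form} implies $k\gamma_l\le4\Gamma_l$ for $l\ge k-2$, where
\[
\Gamma_l=\delta d_l+C_\delta(l+1)\tilde ax_l .
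\]
Lemma \ref{energy} now yields, with $C_1$ independent of $\delta$,
\begin{equation}\label{hier}
\dot x_k+Dd_k\le C_1\Big(\Gamma_{k+1}+\Gamma_k+\frac{k^2}{N^2}(\Gamma_{k-1}+\Gamma_{k-2})\Big).
\end{equation}

Fix $\delta$ by $C_1(\rho^{-1}+33)\delta=D/2$. Let $(\sigma_k)_{k\ge0}$ be any positive nondecreasing sequence with
\begin{equation}\label{sigma}
k^2N^{-2}\sigma_k\le16\,\sigma_{(k-2)_+}\qquad(1\le k\le N),
\end{equation}
and put $\omega_k=\rho^k\sigma_k$. Multiply \eqref{hier} by $\omega_k$ and sum over $1\le k\le n$, where $n\le N$. For $l\le n$, the total coefficient of $\Gamma_l$ is at most $C_1(\rho^{-1}+33)\omega_l$. The gradient terms are therefore absorbed:
\begin{equation}\label{sum}
\frac d{dt}\sum_{k=0}^n\omega_kx_k+\frac D2\sum_{k=1}^n\omega_kd_k\le C_2\tilde a\sum_{k=0}^n(k+1)\omega_kx_k+C_1\omega_n\Gamma_{n+1}.
\end{equation}
The constant $C_2$ does not depend on $n$ or on $(\sigma_k)$.

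\emph{Step 2: a correlation of high order is small.} Let $L$ be an integer to be chosen, and let $N\ge(L+1)^2$. The sequence $\sigma_k=N^{-(L-k)_+/2}$ satisfies \eqref{sigma}: the ratio $\sigma_k/\sigma_{(k-2)_+}$ is at most $N$, and it equals $1$ for $k\ge L+2$. Take $n=N$, so that the last term in \eqref{sum} vanishes. The function $Y=\sum_{k=0}^N\omega_kx_k$ satisfies $Y(0)=N^{-L/2}$ and, by \eqref{rho}, $0<Y<2$. With $\lambda=\log(6/Y)\ge1$, \eqref{rho} also gives
\[
\sum_k(k+1)\omega_kx_k\le\lambda Y+\sum_{k+1>\lambda}(k+1)e^{-2k}\le\lambda Y+Ce^{-\lambda}\le C\lambda Y .
\]
Hence $\dot\lambda\ge-C\tilde a\lambda$, and $\lambda(t)\ge\vartheta\lambda(0)$ on $[0,T]$ for some $\vartheta\in(0,1]$ which is independent of $L$. Choose $L=\lceil16/\vartheta\rceil$. Then $Y\le6N^{-8}$ and $\lambda Y\le C\sqrt Y\le CN^{-4}$. Since $\sigma_L=1$, integrating \eqref{sum} gives
\begin{equation}\label{high}
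\int_0^T\Gamma_L\,dt\le CN^{-4}.
\end{equation}

\emph{Step 3: the first three correlations.} Now take $n=L-1$ and
\[
\sigma_0=1,\qquad\sigma_1=\sigma_2=N^2,\qquad\sigma_k=N^4\quad(k\ge3).
\]
This sequence also satisfies \eqref{sigma}. By \eqref{high}, the last term in \eqref{sum} has a bounded integral. As $L$ is fixed, Gr\"onwall's inequality yields
\begin{equation}\label{low}
\tn{E_1}+\tn{E_2}\le CN^{-1},\qquad\tn{E_3}\le CN^{-2}.
\end{equation}

\emph{Step 4: the correctors.} By \eqref{center}, $P_j(B_{ij}q_iq_j)=B_{ij}q_iq_j$ for $j\ne i$. Comparing \eqref{R} with \eqref{correctors}, we see that $NE_2-G$ solves the equation in \eqref{lin} with
\begin{align*}
R_i={}&(N-2)\int B_{i3}E_3\,d\theta_3-2q_i\int B_{i3}E_{\{j,3\}}\,d\theta_3+B_{ii}\big(E_2+q_iE_{\{j\}}\big)\\
&+P_j\big[B_{ij}(E_2+q_iE_{\{j\}}+q_jE_{\{i\}})\big],\qquad\{i,j\}=\{1,2\}.
\end{align*}
By \eqref{form} and \eqref{low}, $\|R_i\|_Q\le C/N$, so $\tn{NE_2-G}\le C/N$. Likewise, $NE_1-g$ solves the equation in \eqref{lin} with
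\[
R_1=\int B_{12}\big(NE_2-G-E_2-q_1E_{\{2\}}\big)d\theta_2+B_{11}E_1 .
\]
Again $\|R_1\|_Q\le C/N$. Thus $\tn{NE_1-g}\le C/N$, as claimed.
\end{proof}

\section{Proof of the Convergence Result}

The first correction to the cost is
\begin{equation}\label{J1}
\J^{(1)}(u)=\alpha_r\int_Q(q[u]-z)\,g[u]\,d\theta dt+\alpha_t\int_{S^1}(q[u](T)-z_T)\,g[u](T)\,d\theta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is contained in Proposition \ref{wp}. The functional $\J^{(1)}$ is bounded by \eqref{apriori} and \eqref{gbound}. Inserting Proposition \ref{chaos} into \eqref{cost} gives \eqref{expansion}. That proposition also shows that $g[u]$ is the limit of $N(q^{N;1}[u]-q[u])$ in $C([0,T];L^2)$, uniformly in $u$. Hence $g$ inherits the continuity property \eqref{cont}.

Let $u^N$ minimize $\J_N$, and put $m=\min_\A\J$. For $v\in\M$, \eqref{expansion} and $\J_N(u^N)\le\J_N(v)$ give
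\begin{equation}\label{select}
0\le N\big(\J(u^N)-m\big)\le\J^{(1)}(v)-\J^{(1)}(u^N)+C/N .
\end{equation}
In particular $\J(u^N)\to m$. From any subsequence, extract a further one with $u^N\rightharpoonup\bar u\in\A$. Each of the four terms of $\J$ is lower semicontinuous. Therefore $\bar u\in\M$, and each term converges separately. Weak convergence and convergence of the norms imply
\[
u^N\to\bar u\ \text{ in }L^2(Q)^2,\qquad q[u^N](T)\to q[\bar u](T)\ \text{ in }L^2(S^1).
\]
Together with \eqref{cont} for $q$ and $g$, this gives $\J^{(1)}(u^N)\to\J^{(1)}(\bar u)$.

Now \eqref{select} shows that $\J^{(1)}(\bar u)\le\J^{(1)}(v)$ for all $v\in\M$. Taking $v=\bar u$ shows that $N(\J(u^N)-m)\to0$. By \eqref{expansion}, $N(\J_N(u^N)-m)\to\min_\M\J^{(1)}$. These two limits do not depend on the subsequence, so (ii) and (iii) follow.
\end{proof}

The next result applies to $\mathcal U^2$ and to the balls of $L^r(0,T;L^p)^2$ centered at the origin.

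\begin{proposition}\label{sharp}
Assume in addition that, for every $v\in C^\infty(\overline Q)^2$, the set $\A$ contains $\varepsilon v$ for all small $\varepsilon\ge0$. Then there are smooth $q_0,z,z_T$ such that $\min_\M\J^{(1)}>0$ whenever $\beta_1=\beta_2=\beta$ is sufficiently large.
\end{proposition}

\begin{proof}
Let $q_0=(1+\frac12\cos\theta)/(2\pi)$, $\bar q=q[0]$ and $\bar w=w[\bar q]=-\frac14e^{-Dt}\sin(\theta+\alpha)$. Since $\bar w$ takes both signs, the open subset $O$ of $Q$ where $\bar w(\bar w+\sin\alpha)>0$ is nonempty. Choose $\psi\in C_c^\infty(O)$ with $\partial_\theta\psi\not\equiv0$, and set
\[
z=\bar q+\alpha_r^{-1}(\partial_t\psi+D\partial_\theta^2\psi),\qquad z_T=\bar q(T).
\]
Whenever $\partial_tf-D\partial_\theta^2f+\partial_\theta F=0$, testing with $\psi$ gives
\begin{equation}\label{dual}
\alpha_r\int_Q(\bar q-z)f=\int_QF\,\partial_\theta\psi .
\end{equation}

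For $u\in\A$ we have $\mathcal L_1(q-\bar q)+\partial_\theta(b\bar q)=0$, so $\tn{q-\bar q}\le C\|u\|_Q$ by \eqref{en}. Then \eqref{form} and \eqref{gbound} give $\|u_2q\|_Q+\tn g+\tn G\le C\|u\|_Q$. Up to errors $O(\|u\|_Q^2)$ in $L^1(Q)$, the flux of $q-\bar q$ is therefore $(u_1+u_2\bar w)\bar q$, and that of $g$ is $-u_2(\bar w+\sin\alpha)\bar q$. With $v=\bar q\,\partial_\theta\psi\,(1,\bar w)$, \eqref{dual} yields
\begin{align*}
\J(u)&=\J(0)+\int_Qv\cdot u+\frac\beta2\|u\|_Q^2+O(\|u\|_Q^2),\\
\J^{(1)}(u)&=-\int_Q\bar q\,\partial_\theta\psi\,(\bar w+\sin\alpha)u_2+O(\|u\|_Q^2),
\end{align*}
uniformly in $\beta$. Let $\beta$ be large and $u\in\M$. Comparison with $0$ gives $\|u\|_Q\le C/\beta$. Comparison with $-v/\beta$ then gives $\beta\|u+v/\beta\|_Q^2\le C/\beta^2$. Hence
\[
\J^{(1)}(u)=\frac1\beta\int_Q(\bar q\,\partial_\theta\psi)^2\,\bar w(\bar w+\sin\alpha)+O(\beta^{-3/2})>0 .\qedhere
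\]
\end{proof}

\section{Failure of the Mean-Field Limit for Supercritical Controls}

In this section $q_0=1/(2\pi)$, and $c,C$ depend only on $D$ and $\alpha$. We write $\mu^N_t$ for the empirical measure of \eqref{sde}, $\mathcal W$ for the Wasserstein-1 distance on $S^1$, and $\nu^\pi$ for the rotation of a measure $\nu$ by $\pi$. All controls that we construct are $\pi$-periodic in $\theta$, and we specify them on $|\theta|\le\pi/2$.

A smooth positive curve of $\pi$-periodic probability densities $\varrho$ solves \eqref{mf} with the $\pi$-periodic control
\begin{equation}\label{steer}
u_1=\frac1\varrho\Big(D\partial_\theta\varrho-\int_0^\theta\partial_t\varrho\,d\theta'\Big),\qquad u_2=0 .
\end{equation}
If $\varrho(0)=q_0$, the oscillators driven by this control are independent with density $\varrho(t)$.

We first break the symmetry $\theta\mapsto\theta+\pi$ in a fixed time and at bounded cost.

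\begin{proposition}\label{trigger}
There are a time $t_1>0$, a probability measure $\nu$ with $\int\sin\theta\,d\nu>0$, and $\pi$-periodic controls $u^N\in L^\infty(0,t_1;W^{1,\infty})^2$ such that
\begin{equation}\label{twobranch}
\E\min\big\{\mathcal W(\mu^N_{t_1},\nu),\,\mathcal W(\mu^N_{t_1},\nu^\pi)\big\}\to0 .
\end{equation}
The sequence $(u^N)$ is bounded in $L^r(0,t_1;L^p)^2$ whenever $p,r\in[1,\infty]$ and $2/r+1/p>1$.
\end{proposition}

The control has three stages. It gathers half of the mass in two tiny clusters at $0$ and $\pi$. A short pulse of $u_2$ then moves the clusters in opposite directions, according to the random sign of the interaction force. Finally, $u_1$ magnifies this displacement.

\begin{proof}
Let $\phi$ be the probability density proportional to $\exp(-1/(1-y^2))$ on $(-1,1)$ and zero elsewhere. It satisfies $|\phi'|\le C_\eta\phi^{1-\eta}$ for each $\eta\in(0,1)$. Let $\chi$ be smooth and odd, with $|\chi|\le1$, support in $[-2,2]$, and $\chi=1$ on $[\frac12,\frac32]$. For $0<s<e^{-2}$ set
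\[
h(s)=\sqrt s\log(1/s),\qquad V(s,\theta)=h'(s)\chi(\theta/h(s)).
\]
The function $h$ is increasing and $2h<\pi/2$, so $V$ has a smooth $\pi$-periodic extension.

\emph{Step 1: two limiting laws.} Let $W$ be a Brownian motion with variance $2Ds$. By the law of the iterated logarithm, $\sup_{s'\le s}|W_{s'}|=o(h(s))$ almost surely as $s\to0$. Put $\iota(0)=1$, $\iota(\pi)=-1$, and $\iota=0$ elsewhere on $S^1$. For $x\in S^1$ and $\sigma=\pm1$, the path
\[
X^{x,\sigma}_s=x+\sigma\iota(x)h(s)+W_s
\]
solves $dX=V(s,X)ds+dW$ for small $s$, since it stays in the region where $V=\sigma\iota(x)h'$. It extends uniquely as a solution for $s<e^{-2}$, because $V$ is Lipschitz away from $s=0$. All equations in this proof have additive noise and are solved path by path.

We have $X^{0,\pm}_s/h(s)\to\pm1$ almost surely as $s\to0$. Moreover, $|X_s^{0,\pm}|\le h(s)+|W_s|$ and $\E|W_s|=o(h(s))$. Hence $\E\sin X^{0,\pm}_s/h(s)\to\pm1$. Fix $s_1$ with $\E\sin X^{0,+}_{s_1}>0>\E\sin X^{0,-}_{s_1}$, and put $t_1=2+s_1$.

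Let $\xi$ be independent of $W$, with law $\frac1{4\pi}d\theta+\frac14(\delta_0+\delta_\pi)$. Let $\nu_\sigma$ be the law of $X^{\xi,\sigma}_{s_1}$, and put $\nu=\nu_+$. Since $X^{x+\pi,-\sigma}=X^{x,\sigma}+\pi$, we have $\nu_-=\nu^\pi$. The uniform part of the law of $\xi$ contributes a $\pi$-periodic measure to $\nu$. Therefore
\[
\int\sin\theta\,d\nu=\tfrac14\big(\E\sin X^{0,+}_{s_1}-\E\sin X^{0,-}_{s_1}\big)>0 .
\]

\emph{Step 2: the controls.} Let $0<\varepsilon<s_1$. For $0<\ell\le1$ consider the $\pi$-periodic probability density
\[
\varrho_\ell(\theta)=\frac1{4\pi}+\frac1{4\ell}\phi(\theta/\ell).
\]
On $[0,1]$ we use \eqref{steer} with $\varrho=(1-t)q_0+t\varrho_1$. On $[1,2-\varepsilon]$ we use it with $\varrho=\varrho_{\ell(t)}$, where $\ell(t)=\sqrt{2-t}$. Afterwards we set
\[
u=\Big(0,\ \frac{h(\varepsilon)\log(1/\varepsilon)}\varepsilon\,\phi\Big(\frac\theta{h(\varepsilon)}\Big)\Big)\ \text{ for }|t-2|<\varepsilon,\qquad
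u=\big(V(t-2,\theta),0\big)\ \text{ for }2+\varepsilon\le t\le t_1 .
\]
For fixed $\varepsilon$ this control belongs to $L^\infty(0,t_1;W^{1,\infty})^2$.

On $[1,2-\varepsilon]$ we have
\[
u_1=\frac{D\phi'(\theta/\ell)+\dot\ell\,\theta\,\phi(\theta/\ell)}{4\ell^2\varrho_\ell},\qquad
\varrho_\ell\ge\Big(\frac1{4\pi}\Big)^{\eta}\Big(\frac{\phi(\theta/\ell)}{4\ell}\Big)^{1-\eta}.
\]
Since $|\dot\ell|=1/(2\ell)$, it follows that $|u_1|\le C_\eta\ell^{-1-\eta}\mathbf 1_{|\theta|\le\ell}$. Let $\tau=\max\{|t-2|,\varepsilon\}$. In all three stages on $[1,t_1]$, the control is thus bounded by $C_\eta\tau^{-1/2-\eta}$, and its support has measure at most $C_\eta\tau^{1/2-\eta}$. Consequently
\[
\|u(t)\|_{L^p}\le C_\eta|t-2|^{-\frac12+\frac1{2p}-2\eta}\qquad(1\le t\le t_1),
\]
uniformly in $\varepsilon$. If $2/r+1/p>1$, the right-hand side belongs to $L^r$ for small $\eta$.

\emph{Step 3: the pulse.} Fix $N$; we shall let $\varepsilon\to0$. Take independent $\xi_i,\zeta_i,W^i$, $i\le N$, where $\xi_i$ has the law of $\xi$, $\zeta_i$ has density $\phi$, and $W^i$ is a two-sided version of $W$. At time $2-\varepsilon$ the oscillators are independent with density $\varrho_{\sqrt\varepsilon}$. We may therefore start them at that time from $\xi_i+\sqrt\varepsilon\,|\iota(\xi_i)|\zeta_i$ and drive them by the increments of $W^i_{t-2}$. Put
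\[
S=\frac1N\sum_j\sin(\xi_j-\alpha),\qquad\sigma=\operatorname{sgn}S .
\]
Conditionally on at least one $\xi_j$ lying outside $\{0,\pi\}$, the law of $S$ has no atoms. Hence $\mathbb P(S=0)\le2^{-N}$. Let $X_i^\pm$ be the paths of Step 1 built from $\xi_i$ and $W^i$. We claim that, almost surely on $\{S\ne0\}$,
\begin{equation}\label{kick}
\theta_i(2+\varepsilon)=X_i^\sigma(\varepsilon)+o(h(\varepsilon))\qquad(1\le i\le N).
\end{equation}

During the pulse, the oscillation of each noise is $o(h(\varepsilon))$, and the drift vanishes at distance $h(\varepsilon)$ or more from $\{0,\pi\}$. If $\iota(\xi_i)=0$, the oscillator feels no drift when $\varepsilon$ is small, so \eqref{kick} holds. If $\iota(\xi_i)\ne0$, it stays within $(1+o(1))h(\varepsilon)$ of $\xi_i$, since beyond distance $h(\varepsilon)$ only the noise moves it. In particular, $\theta_j(t)=\xi_j+o(1)$ for all $j$, uniformly during the pulse.

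Let $\iota(\xi_i)\ne0$. Then $N^{-1}\sum_j\sin(\theta_j-\theta_i-\alpha)=\iota(\xi_i)S+o(1)$. The rescaled position $y=\sigma\iota(\xi_i)(\theta_i-\xi_i)/h(\varepsilon)$ therefore satisfies $y\le1+o(1)$ and
\[
y(t)=o(1)+\frac{\log(1/\varepsilon)}\varepsilon\int_{2-\varepsilon}^t\big(|S|+o(1)\big)\phi(y(t'))\,dt',
\]
with uniform errors. For small $\varepsilon$ the integral is nondecreasing in $t$, so $-o(1)\le y(t)\le y(2+\varepsilon)+o(1)$. Suppose that $y(2+\varepsilon)\le1-\eta$ along a sequence $\varepsilon\to0$, for some $\eta>0$. Then $\phi(y)$ is bounded below by a positive constant throughout the pulse, and the formula gives $y(2+\varepsilon)\to\infty$. This is a contradiction. Hence $y(2+\varepsilon)\to1$, which proves \eqref{kick}.

\emph{Step 4: magnification.} Choose a random $s_*\in(0,s_1)$, independent of $\varepsilon$, such that $|W^i_s|\le h(s)/4$ for $0<s\le s_*$ and all $i$. We also require that every $\xi_i\notin\{0,\pi\}$ has distance at least $3h(s_*)$ from $\{0,\pi\}$. By \eqref{kick}, $\Delta_i=\theta_i(2+\varepsilon)-X_i^\sigma(\varepsilon)$ satisfies $|\Delta_i|\le h(\varepsilon)/4$ for small $\varepsilon$. Thus $V$ takes the same value at $X_i^\sigma(s)$ and at $X_i^\sigma(s)+\Delta_i$ for $\varepsilon\le s\le s_*$. By uniqueness, $\theta_i(2+s)=X_i^\sigma(s)+\Delta_i$ on this interval. As $V$ is Lipschitz on $[s_*,s_1]$, we conclude that $\theta_i(t_1)\to X_i^\sigma(s_1)$ almost surely on $\{S\ne0\}$.

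Choose $\varepsilon_N$ so small that, with probability at least $1-2^{1-N}$,
\[
S\neq0\quad\text{and}\quad\max_i|\theta_i(t_1)-X_i^\sigma(s_1)|\le1/N .
\]
Let $u^N$ be the control with $\varepsilon=\varepsilon_N$. For each fixed sign, the $X_i^\pm(s_1)$ are independent with law $\nu_\pm$. Both of their empirical measures therefore converge in mean for $\mathcal W$, and \eqref{twobranch} follows.
\end{proof}

From now on let $\cos\alpha\ne0$, and extend these controls by
\[
u^N=(0,K)\quad\text{for }t>t_1,\qquad K=4D/\cos\alpha .
\]
Write $\hat f_n=\int e^{in\theta}f\,d\theta$. If $\partial_tf-D\partial_\theta^2f+\partial_\theta F=0$, then
\begin{equation}\label{fourier}
\frac d{dt}\hat f_n=-Dn^2\hat f_n+in\hat F_n .
\end{equation}

\begin{lemma}\label{target}
There is a smooth positive curve $z(t)$, $t\ge0$, of $\pi$-periodic probability densities which solves \eqref{mf} with a control $(u_1^*,0)$, $|u_1^*|\le C$. It satisfies $\sup_t\|z(t)\|\le C$ and, for all $T\ge t_1+1$,
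\begin{gather}
\int_0^T|\hat z_2|\,dt\ge cT-C,\label{mode}\\
\limsup_{N\to\infty}\big(\|q^{N;1}[u^N]-z\|_Q^2+\|q^{N;1}[u^N](T)-z(T)\|^2\big)\le C .\label{track}
\end{gather}
\end{lemma}

\begin{proof}
Let $\nu_t$, $t\ge t_1$, solve the mean-field equation with control $(0,K)$ and $\nu_{t_1}=\nu$. Then $\nu_t^\pi$ solves it as well. With $Z=\hat\nu_1$, \eqref{fourier} reads
\[
\frac d{dt}\hat\nu_n=-Dn^2\hat\nu_n+\frac{nK}2\big(e^{-i\alpha}Z\hat\nu_{n-1}-e^{i\alpha}\overline Z\hat\nu_{n+1}\big).
\]
It follows that the drift $Kw[\nu_t]$ is smooth, so $\nu_t$ has a smooth positive density for $t>t_1$. We have $Z(t_1)\ne0$. The equation for $n=1$ shows that $Z$ never vanishes and that
\[
\frac d{dt}\log|Z|\ge-D+\frac{K\cos\alpha}2-\frac{|K|}2|\hat\nu_2|=D-\frac{|K|}2|\hat\nu_2| .
\]
Since $|Z|\le1$, this gives $\int_{t_1}^T|\hat\nu_2|\,dt\ge cT-C$.

Let $t_2=t_1+1$. Take a smooth function $\zeta$ with values in $[0,1]$, equal to $0$ for $t\le t_1+\frac12$ and to $1$ for $t\ge t_2$. Define
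\[
z(t)=(1-\zeta(t))\,q_0+\zeta(t)\,\frac{\nu_t+\nu_t^\pi}2 .
\]
Then \eqref{mode} holds. On $[0,t_2]$ we define $u_1^*$ by \eqref{steer}. For $t>t_2$ we take
\[
u_1^*=K\,\frac{w[\nu_t]\nu_t+w[\nu^\pi_t]\nu^\pi_t}{\nu_t+\nu_t^\pi},\qquad|u_1^*|\le|K| .
\]

After time $t_1$, the fluxes of $\nu_t$ and of $q^{N;1}$ have $L^1$ norm at most $|K|$. By \eqref{fourier}, both densities satisfy
\begin{equation}\label{dom}
|\hat f_n(t)|\le e^{-Dn^2}+\frac{|K|}{D|n|}\qquad(t\ge t_2,\ n\ne0).
\end{equation}
In particular $\sup_t\|z(t)\|\le C$. The odd Fourier coefficients of $q^{N;1}$ vanish, because \eqref{liou} and its initial datum are invariant under the rotation of all phases by $\pi$. The even coefficients of $\nu_t$ and $\nu^\pi_t$ agree. Apply Lemma \ref{coupling} conditionally on the phases at time $t_1$, with whichever of $\nu,\nu^\pi$ is closer to $\mu^N_{t_1}$. By \eqref{twobranch}, each Fourier coefficient of $q^{N;1}(t)=\E\mu_t^N$ converges to that of $z(t)$ for $t\ge t_2$. By \eqref{dom}, $\|q^{N;1}(t)-z(t)\|\to0$ boundedly on $[t_2,T]$.

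It remains to bound $f=q^{N;1}$ in $L^2((0,t_2)\times S^1)$. Its flux $F$ satisfies $|F|\le Uf$, where $U=|u_1^N|+|u_2^N|$. Let $\Phi$ be the primitive of $f-q_0$ with zero mean. Then $|\Phi|\le1$, $\Phi(0)=0$, and $\partial_t\Phi-D\partial^2_\theta\Phi+F$ is constant in $\theta$. Testing with $\Phi$ gives
\[
D\int_0^{t_2}\Big(\|f\|^2-\frac1{2\pi}\Big)dt\le\int_0^{t_2}\|U\|\,\|f\|\,dt .
\]
By Proposition \ref{trigger} with $p=r=2$, $U$ is bounded in $L^2((0,t_2)\times S^1)$. Young's inequality now bounds $f$, and \eqref{track} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
Take $z$ from Lemma \ref{target}. The control cost of $u^N$ is at most $C+\pi K^2\kappa^2T\le C$. Together with \eqref{track} and Proposition \ref{trigger}, this proves (i). The bounded control $(u_1^*,0)$ tracks $z$ exactly, at a cost of at most $C\kappa T=C/\kappa$. We fix $C_0$ accordingly.

Let $u\in L^2(Q)^2$, let $q$ be a weak solution of \eqref{mf}, and put $\Delta=\|q-z\|_Q$. Since $w[z]=0$, we have $|w[q]|\le\min\{1,\sqrt{2\pi}\,\|q-z\|\}$. Also $\|q\|\le C+\|q-z\|$. The flux $F=(u_1+u_2w[q])q$ therefore satisfies
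\[
\|F\|_{L^1(S^1)}\le C\|u_1\|+C\big(\|u_1\|+\|u_2\|\big)\|q-z\| .
\]
Since $\hat q_2(0)=0$, \eqref{fourier} gives $2D\int_0^T|\hat q_2|\,dt\le\|F\|_{L^1(Q)}$. We combine this with \eqref{mode} and $|\hat z_2|\le|\hat q_2|+\sqrt{2\pi}\,\|q-z\|$. As $T=\kappa^{-2}$, we obtain for small $\kappa$
\begin{equation}\label{key}
\kappa^{-2}\le C\kappa^{-1}\big(\Delta+\|u_1\|_Q\big)+C\Delta\big(\|u_1\|_Q+\|u_2\|_Q\big).
\end{equation}
With $J=\J(q,u)$ we have $\Delta^2+\kappa\|u_1\|_Q^2+\kappa^2\|u_2\|_Q^2\le2J$. Inserting this into \eqref{key} gives $1\le C(\sqrt{\kappa J}+\kappa J)$. Hence $J\ge c/\kappa$, which completes (ii).

In (iii), lower semicontinuity gives $\kappa\|\bar u_1\|_Q^2+\kappa^2\|\bar u_2\|_Q^2\le2C_0$. Then \eqref{key} implies $\kappa^{-2}\le C\kappa^{-3/2}+C\kappa^{-1}\Delta$. For small $\kappa$ we conclude that $\Delta\ge c/\kappa$, and so $\J(q,\bar u)\ge c/\kappa^2$.
\end{proof}

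\appendix
\section{Appendix}

We record the form of the classical coupling estimate \cite[Chapter I]{Sz} that was used in Lemma \ref{target}. For a constant control $(0,K)$ the kernel is bounded and Lipschitz, so \eqref{mf} is well posed for every initial probability measure.

\begin{lemma}\label{coupling}
Let $u=(0,K)$ and let $\nu_t$ solve \eqref{mf} with initial measure $\nu_0$. Start \eqref{sde} from deterministic points with empirical measure $\mu_0^N$. Then, for Lipschitz $\varphi$ and $t\le T$,
\[
\E\Big|\int\varphi\,d(\mu^N_t-\nu_t)\Big|\le C(K,T,\varphi)\big(\mathcal W(\mu_0^N,\nu_0)+N^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Let $\bar\theta_i$ have the same initial points and noises as $\theta_i$, and the drift $Kw[\nu_t]$. These processes are independent, and their flow is $e^{|K|T}$-Lipschitz in the initial point. The estimate therefore holds for their empirical measure $\bar\mu_t$. Taking $\varphi=\sin$ and $\varphi=\cos$, we get the same bound for $\E\|w[\bar\mu_t]-w[\nu_t]\|_\infty$. The quantity $m(t)=N^{-1}\sum_i\E|\theta_i(t)-\bar\theta_i(t)|$ satisfies
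\[
m(t)\le|K|\int_0^t\big(2m(s)+\E\|w[\bar\mu_s]-w[\nu_s]\|_\infty\big)ds ,
\]
and Gr\"onwall's inequality completes the proof.
\end{proof}

\end{document}
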